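\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\TT}{T^{\otimes 2}}
\newcommand{\pp}{\psi^{\otimes 2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{An Order-Free Eckart--Young Theorem for Mixtures of Separable Dictionaries: Analysis and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks which dictionaries, or equivalently which tensors, are close to a short sum of separable terms. It shows that the singular values of the matrix unfoldings decide this question, with losses that depend neither on the order of the tensor nor on its dimensions. If every unfolding of a unit-norm tensor is within squared distance $\tau$ of a rank-$r$ matrix, then the tensor is within squared distance $3\tau+\epsilon$ of a sum of $(r/\epsilon)^{O(\log(r/\epsilon))}$ complex rank-one tensors, each of norm at most one. In particular, the diverging terms that make low-rank approximation ill-posed can always be avoided at a quasi-polynomial cost. The factor $3$ cannot be lowered below $2$, and the number of bounded terms cannot be polynomial. The proof rests on a dimension-free inverse theorem, with polynomial bounds, for the average purity of the unfoldings. That theorem also characterizes the states that pass the quantum product test with small probability. A randomized algorithm computes the approximation in time polynomial in the size of the tensor and the bound on the number of terms.
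\end{abstract}

\section{Introduction}
Sparse representations of tensor data need dictionaries that are small enough to learn and to store. A separable dictionary for data of order $N$ is a Kronecker product of $N$ subdictionaries $\D_n\in\R^{m_n\times p_n}$~\cite{hawe}. It has $\sum_n m_np_n$ parameters in place of $\prod_n m_np_n$, but it is often too rigid. Ghassemi, Shakeri, Sarwate, and Bajwa~\cite{ghassemi} therefore proposed \emph{low separation rank} (LSR) dictionaries, which are sums of $r$ separable terms. After a rearrangement of entries, an LSR dictionary is a tensor of CP rank at most $r$.

The analysis in~\cite{ghassemi} meets three obstacles, all of them inherited from CP rank. First, the class is not closed: a convergent sequence of LSR dictionaries can have terms that diverge and cancel~\cite{desilva}. For $N\ge3$ and $r\ge2$, the finite-sample results of~\cite{ghassemi} thus assume a bound on the norm of each term, and the price of that assumption is not quantified. Second, separation rank is NP-hard to compute~\cite{hastad}, so it is unclear how to tell whether a dictionary fits the model. Third, the convex surrogate in~\cite{ghassemi} sees only the $N$ single-mode unfoldings, and its guarantee is no better than that for unstructured dictionaries.

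None of these obstacles arises for $N=2$. There the Eckart--Young theorem~\cite{eckart} reads the best approximation error off the singular values, and the optimal terms are bounded and computable. The usual extensions to higher order produce up to $r^{N-1}$ separable terms, which gives up the compactness that motivated the model.

In this paper, we prove an extension in which the order $N$ does not appear. It uses the unfoldings along all bipartitions of the modes. There are at most as many of these as the tensor has entries.

\subsection{Main Contributions}
For a tensor $T$ of unit Frobenius norm, let $\tau_r(T)$ be the largest squared distance from an unfolding of $T$ to the matrices of rank at most $r$. No sum of $r$ separable terms has squared error below $\tau_r(T)$. Our main result, Theorem~\ref{thm:main}, is a converse. There are complex rank-one tensors $T_1,\dots,T_K$, each of norm at most one, with
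\begin{equation}\label{eq:intro}
\Big\|T-\sum_{k=1}^K T_k\Big\|^2\le 3\tau_r(T)+\epsilon,\quad K\le\Big(\frac r\epsilon\Big)^{C\log(r/\epsilon)},
\end{equation}
where $C$ is an absolute constant. We show that the factor $3$ cannot be replaced by any number below $2$, that $K$ must be at least $r^{\Omega(\log\log r)}$, and that complex factors are necessary. A real tensor is approximated by the real part of the sum.

Our second contribution is the inverse theorem behind~\eqref{eq:intro}. Suppose that the fourth powers of the singular values of a random unfolding sum to at least $\delta$ on average. Theorem~\ref{thm:inverse} shows that $T$ then has energy $\delta^{O(1)}$ in the span of the tensors that differ from one fixed rank-one tensor in $O(\log(1/\delta))$ modes. The converse also holds. Consequently, every tensor is approximated as well as its average unfolding by polynomially many pieces of this form (Theorem~\ref{thm:centers}).

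Our third contribution concerns the three obstacles above. Every dictionary in the closure of the LSR class is close to a mixture of quasi-polynomially many bounded terms. The fit of the model can be assessed, in the sense of~\eqref{eq:intro}, by singular value decompositions. A tractable convex set contains the LSR class and has metric entropy $O(\log(2N)\sum_n m_np_n)$ for fixed $r$ and fixed relative accuracy. All of our approximations come with algorithms.

These results concern the approximation of a given dictionary or tensor. We do not claim a new guarantee for recovering a dictionary from samples.

\subsection{Relation to Prior Work}
The higher-order SVD~\cite{hosvd} and the tensor-train SVD~\cite{tt} turn bounds on unfoldings into approximations. Their squared-error guarantees lose factors $N$ and $N-1$, and expanding their output gives up to $r^{N-1}$ rank-one terms. The bicriteria CP approximations of Song et al.~\cite{song} also have rank exponential in the order. Bhaskara et al.~\cite{bcv} assume that a bounded decomposition exists. Greedy deflation~\cite{vega} gives a short sum, but it controls the residual only in the spectral norm, which can be exponentially smaller than the Frobenius norm~\cite{li}. Beylkin and Mohlenkamp~\cite{beylkin} stressed the need to control the sizes of the terms in separated representations. Mu et al.~\cite{mu} used a balanced unfolding for convex tensor recovery.

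A separate line of work bounds exact rank in terms of border rank; see~\cite{dutta,shpilka} for symmetric tensors. Such bounds must grow with the order. They do not control the norms of the terms, and they do not apply when the unfoldings are only approximately of low rank.

The average purity of the unfoldings is the acceptance probability of the \emph{product test} of quantum information~\cite{mintert,harrow}. Harrow and Montanaro~\cite{harrow} showed that acceptance probability near one forces closeness to a rank-one tensor, and Soleimanifar and Wright~\cite{soleimanifar} sharpened their bound. These analyses give no conclusion for acceptance probability below $1/2$. Theorem~\ref{thm:inverse} covers that whole range, and to our knowledge it is the first result to do so. It is an analogue of the polynomial inverse theorems for stabilizer states~\cite{arunachalam,bao}, although the proofs are unrelated. Bakshi et al.~\cite{bakshi} show how to find a well-correlated product state when one exists, whereas we prove existence.

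Several of our tools are borrowed. Conditioning on some modes in order to decorrelate the others appears in~\cite{brandao,austin}, and reweighting by even powers appears in~\cite{bks}. Our Hamming subspaces are a nonsymmetric form of Renner's almost-product states~\cite{renner}. We also use a filter of Datta and Renner~\cite{datta}, color coding~\cite{alon}, and Maurey's sampling argument~\cite{pisier}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the problem. Section~\ref{sec:inverse} proves the inverse theorem. Section~\ref{sec:approx} derives the approximation theorems, their consequences for dictionaries, and the lower bounds. Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:conc} concludes. Lemmas~\ref{lem:far}, \ref{lem:filter}, \ref{lem:one}, and~\ref{lem:hosvd} are proved in the Appendix.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
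\textbf{Notation and Definitions:} We write $[N]=\{1,\dots,N\}$. Logarithms are natural. The letter $C$ denotes positive absolute constants, which may change from one use to the next. Tensors are elements of $\Cc^{d_1}\otimes\cdots\otimes\Cc^{d_N}$ with $d_n\ge2$, and $d\triangleq\sum_n d_n$. An operator on some of the modes acts as the identity on the others.

\textit{Norms:} We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of an operator. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{tr}}$ are the Frobenius and trace norms. The spectral norm $\|T\|_\sigma$ is the maximum of $|\ip XT|$ over unit rank-one tensors $X$. The nuclear norm $\|T\|_*$ is the minimum of $\sum_k\|T_k\|$ over decompositions $T=\sum_kT_k$ into rank-one tensors. We use the standard facts that $\sqrt y$, $\log y$, and $y/(y+L)$ with $L>0$ are operator monotone, and that $\log y$ is operator concave~\cite[Ch.~V]{bhatia}.

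\textit{Unfoldings:} For $S\subseteq[N]$, the unfolding $T_{(S)}$ is the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the other modes. Its singular values are $\sigma_1(T_{(S)})\ge\sigma_2(T_{(S)})\ge\cdots$. With $\E_S$ denoting the uniform average over $S\subseteq[N]$, we define
\begin{align*}
\tau_r(T)&\triangleq\max_S\sum\nolimits_{i>r}\sigma_i(T_{(S)})^2,\\
\bar\tau_r(T)&\triangleq\E_S\sum\nolimits_{i>r}\sigma_i(T_{(S)})^2,\\
\Psi(T)&\triangleq\E_S\sum\nolimits_i\sigma_i(T_{(S)})^4 .
\end{align*}
We call $\Psi(T)$ the \emph{average purity}. Note that $\bar\tau_r\le\tau_r$ and $\Psi(T)\le\|T\|^4$.

\begin{Def}
A \emph{center} is a tuple $\bu=(u_n)$ of unit vectors, one for each mode. Its \emph{Hamming operator} is $H_{\bu}\triangleq\sum_n(I-u_nu_n^*)$. The \emph{Hamming subspace} $\V_j(\bu)$ is the sum of the eigenspaces of $H_{\bu}$ with eigenvalue at most $j$, and $Q_{\bu,j}$ is the orthogonal projector onto it.
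\end{Def}

Thus $\V_j(\bu)$ is spanned by the rank-one tensors that differ from $\bigotimes_nu_n$ in at most $j$ factors. It has an orthonormal basis of at most $d^j$ rank-one tensors. We write $H_{\bu,S}$ for the part of the sum $H_{\bu}$ over $n\in S$. For two centers, put
\[
\Delta(\bu,\bu')\triangleq\sum\nolimits_n\big(1-|\ip{u_n}{u_n'}|^2\big).
\]
The $n$th summand equals $\|u_nu_n^*-u_n'u_n'^*\|^2$. The triangle inequality, applied in each mode, therefore gives
\begin{equation}\label{eq:triangle}
H_{\bu'}\preceq2H_{\bu}+2\Delta(\bu,\bu')I .
\end{equation}

\textbf{Dictionaries as Tensors:} Let $m=\prod_nm_n$, $p=\prod_np_n$, and $d_n=m_np_n$. A fixed permutation of entries sends each $m\times p$ matrix $\D$ to a tensor $D^\pi$, and it sends Kronecker products $\bigotimes_n\D_n$ to rank-one tensors~\cite[Lemma~1]{ghassemi}. Let $\mathcal K^{N,r}$ be the set of real matrices with unit-norm columns that are sums of $r$ real Kronecker products, and let $\overline{\mathcal K}^{N,r}$ be its closure. Matrices of rank at most $r$ form a closed set, so
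\begin{equation}\label{eq:closure}
\tau_r(D^\pi)=0\quad\text{for all }\D\in\overline{\mathcal K}^{N,r}.
\end{equation}

\textbf{The Approximation Problem:} Given $T$, $r$, and $\epsilon$, we seek a sum of rank-one tensors whose squared error is $O(\tau_r(T))+\epsilon\|T\|^2$. Each term should have norm at most $\|T\|$, and the number of terms should depend only on $r$ and $\epsilon$.

\section{An Inverse Theorem for the Average Purity}\label{sec:inverse}
Large average purity does not by itself imply correlation with a rank-one tensor. The normalized $d_0\times d_0$ identity matrix has $\Psi\ge1/2$, while its spectral norm is $d_0^{-1/2}$. In this section we show that Hamming subspaces of small radius account for all such examples. Until the statement of Theorem~\ref{thm:inverse}, we fix $T$ with $\|T\|=1$ and $\Psi(T)\ge\delta$, where $0<\delta\le1/2$.

\textbf{Our Approach:} We contract a random third of the modes with suitably reweighted random vectors. The tensor that remains is typically concentrated near a center. This center is random, and we show that it falls into a few clusters. It covers only the modes that were not contracted, so we combine the centers obtained from two disjoint sets of modes. A change of measure shows that the two parts are consistent with probability $\delta^{O(1)}$.

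\subsection{Two Copies of the Tensor}
Let $F_n$ exchange the two copies of mode $n$ in the space containing $\TT=T\otimes T$. The operators $P_n\triangleq(I+F_n)/2$ are commuting projectors. For $A,Z\subseteq[N]$, put
\[
P_A\triangleq\prod_{n\in A}P_n,\qquad \Pi_Z\triangleq P_{Z^c}\prod_{n\in Z}(I-P_n).
\]
The projectors $\Pi_Z$ are mutually orthogonal, and those with $Z\cap A=\emptyset$ sum to $P_A$. Expanding in coordinates gives $\ip{\TT}{\prod_{n\in S}F_n\,\TT}=\sum_i\sigma_i(T_{(S)})^4$. Hence $\|P_{[N]}\TT\|^2=\Psi(T)$, and
\begin{equation}\label{eq:alpha}
\alpha_A\triangleq\|P_A\TT\|^2\ge\delta\quad\text{for every }A .
\end{equation}

For unit vectors $x=(x_n)_{n\in A}$, let $T_x$ be the tensor on the modes in $A^c$ obtained by applying $x_n^*$ in each mode $n\in A$. Draw $x$ with density proportional to $\|T_x\|^4$ with respect to the uniform measure on the product of the complex unit spheres. We denote the law of $\psi=T_x/\|T_x\|$ by $w_A$. The uniform average of $(x_nx_n^*)^{\otimes2}$ is a positive multiple of $P_n$. So every operator $O$ on two copies of the modes in $A^c$ satisfies
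\begin{equation}\label{eq:mixture}
\ip{\TT}{P_AO\,\TT}=\alpha_A\,\E_{\psi\sim w_A}\ip{\pp}{O\pp}.
\end{equation}
The constant in~\eqref{eq:mixture} is identified by taking $O=I$. Let $\rho=T_{(A^c)}T_{(A^c)}^*$, which has trace one. If $O\succeq0$, then $P_AO\preceq O$, and~\eqref{eq:alpha} gives
\begin{equation}\label{eq:dominate}
\E_{\psi\sim w_A}\ip{\pp}{O\pp}\le\delta^{-1}\tr\big(O(\rho\otimes\rho)\big).
\end{equation}

For a unit tensor $\psi$, let $\bu(\psi)$ be a measurably chosen center whose $n$th vector is a leading eigenvector of $\rho_n=\psi_{(\{n\})}\psi_{(\{n\})}^*$. Define $e(\psi)\triangleq\ip\psi{H_{\bu(\psi)}\psi}$. Since $\tr\rho_n^2\le\|\rho_n\|$, we have
\begin{equation}\label{eq:energy}
e(\psi)=\sum_n(1-\|\rho_n\|)\le2\sum_n\ip{\pp}{(I-P_n)\pp},
\end{equation}
where the sums run over the modes of $\psi$.

\subsection{Clustering of the Centers}
We need two technical lemmas. The first says that the swaps $F_n$ distinguish distant centers with exponentially small error.

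\begin{lem}\label{lem:far}
Let $J$ be the spectral projector of $\sum_n(I-P_n)$ for eigenvalues at most $2R$. If $\phi\in\V_R(\bu)$ and $\phi'\in\V_R(\bu')$ have norm at most one, then $J(\phi\otimes\phi)=\phi\otimes\phi$ and
\[
\|J(\phi\otimes\phi')\|\le2^{4R}e^{-\Delta(\bu,\bu')/16}.
\]
\end{lem}

The second is a form of the filter of Datta and Renner~\cite{datta}.

\begin{lem}\label{lem:filter}
Let $\phi$ be a bounded random vector, $\omega=\E\,\phi\phi^*$, and $\kappa>0$. For every $\rho\succeq0$ of trace one, there is an operator $\Gamma$ with $\|\Gamma\|\le1$, $\Gamma\rho\Gamma^*\preceq\kappa^{-2}\omega$, and $\E\|\Gamma\phi-\phi\|^2\le\kappa^2$.
\end{lem}

Fix $A$ and a number $E\ge\log(1/\delta)$. The \emph{neighborhood} of $\psi$ is the set of $\psi'$ with $\Delta(\bu(\psi),\bu(\psi'))\le10^4E$. A tensor $\psi$ with $e(\psi)\le E$ is called \emph{popular} if its neighborhood has $w_A$-measure at least $10^{-9}\delta$, and \emph{isolated} otherwise.

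\begin{lem}\label{lem:cluster}
The isolated tensors have $w_A$-measure at most $1/100$.
\end{lem}
\begin{proof}
Suppose not, and let $\psi,\psi'$ be independent samples from $w_A$ conditioned on being isolated. Put $R=100E$ and $\phi=Q_{\bu(\psi),R}\psi$, and define $\phi'$ in the same way. Markov's inequality gives $\|\psi-\phi\|\le1/10$, so $\|\phi\|^2\ge0.99$. Take $\Gamma$ from Lemma~\ref{lem:filter} with $\kappa=1/10$ and with $\rho$ as in~\eqref{eq:dominate}. Then $\E\|\Gamma\psi-\phi\|\le1/5$. By the first part of Lemma~\ref{lem:far},
\[
\E\|J(\Gamma\psi)^{\otimes2}\|\ge\E\big(\|\phi\|^2-2\|\Gamma\psi-\phi\|\big)\ge\tfrac12 .
\]
Apply~\eqref{eq:dominate} to $O=(\Gamma^{\otimes2})^*J\,\Gamma^{\otimes2}$. Conditioning costs at most a factor $100$, so
\begin{align*}
\frac14&\le\frac{100}\delta\tr\big(J(\Gamma\rho\Gamma^*)^{\otimes2}\big)\le\frac{10^6}\delta\tr(J\omega^{\otimes2})\\
&=\frac{10^6}\delta\,\E\|J(\phi\otimes\phi')\|^2 .
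\end{align*}
The probability that $\psi'$ lies in the neighborhood of $\psi$ is at most $10^{-7}\delta$. When it does not, Lemma~\ref{lem:far} bounds $\|J(\phi\otimes\phi')\|^2$ by $2^{800E}e^{-1250E}\le\delta^{600}\le10^{-7}\delta$. The right-hand side is therefore at most $1/5$, a contradiction.
\end{proof}

For $S\subseteq A^c$, define the following operators on two copies of the modes in $S$:
\[
W_{A,S}\triangleq\E_{\psi'\sim w_A}\big(2^{-H_{\bu(\psi'),S}}\big)^{\otimes2},\quad Y_{A,S}\triangleq-\log W_{A,S}.
\]
They commute with every $F_n$. Write $Y_A=Y_{A,A^c}$. Since $0\prec W_{A,A^c}\preceq W_{A,S}\preceq I$, we have
\begin{equation}\label{eq:Ymono}
0\preceq Y_{A,S}\preceq Y_A .
\end{equation}

\begin{lem}\label{lem:popular}
There is an absolute constant $C_1$ such that $\ip{\pp}{Y_A\pp}\le C_1E$ for every popular $\psi$.
\end{lem}
\begin{proof}
Let $\E_{\mathrm{nb}}$ be the average over $\psi'\sim w_A$ conditioned on the neighborhood of $\psi$. Then $W_{A,A^c}\succeq10^{-9}\delta\,\E_{\mathrm{nb}}(2^{-H_{\bu(\psi')}})^{\otimes2}$. Operator monotonicity and concavity of the logarithm give
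\[
Y_A\preceq\log\frac{10^9}\delta\,I+\E_{\mathrm{nb}}\big(H_{\bu(\psi')}\otimes I+I\otimes H_{\bu(\psi')}\big).
\]
By~\eqref{eq:triangle}, $\ip\psi{H_{\bu(\psi')}\psi}\le2E+2\cdot10^4E$ throughout the neighborhood. The claim follows because $E\ge\log(1/\delta)\ge\log2$.
\end{proof}

\subsection{Combining Two Partial Centers}
\begin{Def}\label{def:random}
The \emph{random center} of a unit tensor $T$ is drawn as follows. Place each mode independently in $A_1$, in $A_2$, or in neither, with probability $1/3$ each. Given these sets, draw $\psi_1\sim w_{A_1}$ and $\psi_2\sim w_{A_2}$ independently. Use the vectors of $\bu(\psi_1)$ outside $A_1$ and those of $\bu(\psi_2)$ on $A_1$. The random center of a nonzero tensor is that of its normalization.
\end{Def}

\begin{thm}\label{thm:inverse}
There is an absolute constant $C_0$ with the following property. Let $T$ have any order and any dimensions, with $\|T\|\le1$ and $\Psi(T)\ge\delta$, where $0<\delta\le1/2$. Put $j=\lceil C_0\log(1/\delta)\rceil$. With probability at least $\delta^{C_0}$, the random center $\bu$ of $T$ satisfies
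\[
\|Q_{\bu,j}T\|^2\ge\delta^{C_0}.
\]
Conversely, $\Psi(T)\ge4^{-j}\|Q_{\bu,j}T\|^4$ for all $T$, $\bu$, and $j$.
\end{thm}
\begin{proof}
We start with the converse. We have $2^{-H_{\bu}}=\E_S\prod_{n\in S}u_nu_n^*$, so
\[
2^{-j}\|Q_{\bu,j}T\|^2\le\ip T{2^{-H_{\bu}}T}\le\E_S\,\sigma_1(T_{(S)})^2\le\sqrt{\Psi(T)}.
\]
For the direct statement, normalizing $T$ does not decrease $\Psi$, and $\|T\|^2\ge\sqrt\delta$. We may therefore assume $\|T\|=1$. Put $h=\log(1/\delta)$.

\textit{Step 1: A classical probability space.} Draw $(A_1,A_2)$ as in Definition~\ref{def:random}. The operators $Y_1=Y_{A_1,A_1^c}$ and $Y_2=Y_{A_2,A_1}$ act on disjoint sets of modes and commute with all $\Pi_Z$. The joint spectral measure of $Y_1$, $Y_2$, and $(\Pi_Z)$ in the unit vector $\TT$ thus defines random numbers $y_1,y_2\ge0$ and a random set $Z$. Let $\Pp$ be the law of $(A_1,A_2,y_1,y_2,Z)$. Under $\Pp$, the set $Z$ is independent of $(A_1,A_2)$, and $\Pp(Z=\emptyset)\ge\delta$. By the definition of $W_{A,S}$,
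\begin{equation}\label{eq:target}
\E_{\Pp}\,e^{-y_1-y_2}=\E_{\bu}\ip T{2^{-H_{\bu}}T}^2,
\end{equation}
where $\bu$ is the random center.

\textit{Step 2: A change of measure.} Let $\zeta=\E_{\Pp}(2/3)^{|Z|}\ge\delta$, and define a probability measure $\Pp'$ by
\begin{equation}\label{eq:tilt}
\frac{d\Pp'}{d\Pp}=\zeta^{-1}\,2^{|Z|}\,\mathbf 1\{Z\cap(A_1\cup A_2)=\emptyset\}.
\end{equation}
Then $\E_{\Pp'}(3/2)^{|Z|}=1/\zeta$, so Jensen's inequality gives
\begin{equation}\label{eq:Zsmall}
\E_{\Pp'}|Z|\le h/\log(3/2)\le\tfrac52h .
\end{equation}
Fix $i\in\{1,2\}$, the set $A_i$, and a set $Z$ disjoint from $A_i$. The other set $A_{3-i}$ avoids $Z$ with conditional probability $2^{-|Z|}$, which cancels the factor $2^{|Z|}$ in~\eqref{eq:tilt}. Hence, if $O_A$ acts on two copies of the modes in $A^c$ and commutes with all $F_n$, then
\begin{align}
&\zeta^{-1}\,\E_{A_1,A_2}\sum_{Z\cap(A_1\cup A_2)=\emptyset}2^{|Z|}\ip{\Pi_Z\TT}{O_{A_i}\Pi_Z\TT}\nonumber\\
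&\quad=\zeta^{-1}\,\E_A\ip{\TT}{P_AO_A\TT}\nonumber\\
&\quad=\E^*\ip{\pp}{O_A\pp}.\label{eq:marginal}
\end{align}
Here $\E_A$ averages over a set $A$ distributed as $A_1$. Under $\E^*$, this distribution is reweighted by $\alpha_A/\zeta$, and then $\psi\sim w_A$. The last equality is~\eqref{eq:mixture}, and the case $O_A=I$ shows that $\E^*$ is an expectation.

\textit{Step 3: Both partial centers are good under $\Pp'$.} Take $O_A=\sum_{n\notin A}(I-P_n)$ in~\eqref{eq:marginal}. Its left-hand side is then $\E_{\Pp'}|Z|$. By~\eqref{eq:energy} and~\eqref{eq:Zsmall}, $\E^*e(\psi)\le5h$. Set $E=500h$. Markov's inequality and Lemma~\ref{lem:cluster} show that, under $\E^*$, the tensor $\psi$ is popular with probability at least $0.98$.

Let $L=100C_1E$ and $f(y)=y/(y+L)$, so that $f(y)\le\min\{1,y/L\}$. By~\eqref{eq:Ymono} and operator monotonicity, $f(Y_i)\preceq f(Y_{A_i})$. Using~\eqref{eq:marginal} with $O_A=f(Y_A)$, and then Lemma~\ref{lem:popular}, we get
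\[
\E_{\Pp'}f(y_i)\le\E^*\ip{\pp}{f(Y_A)\pp}\le0.02+0.01 .
\]
Thus $\Pp'(y_i>L)\le0.06$ for $i=1,2$. Also, $\Pp'(|Z|>10h)\le1/4$ by~\eqref{eq:Zsmall}.

\textit{Step 4: Returning to $\Pp$.} The event that $y_1,y_2\le L$ and $|Z|\le10h$ has $\Pp'$-probability at least $1/2$. On this event, the density~\eqref{eq:tilt} is at most $2^{10h}/\delta$. By~\eqref{eq:target},
\[
\E_{\bu}\ip T{2^{-H_{\bu}}T}^2\ge\tfrac12\,\delta\,2^{-10h}e^{-2L}\ge\delta^{C_2}
\]
for an absolute constant $C_2$. The quantity $\ip T{2^{-H_{\bu}}T}$ lies in $[0,1]$, so it is at least $\delta^{C_2}/2$ with probability at least $\delta^{C_2}/2$. It is also at most $\|Q_{\bu,j}T\|^2+2^{-j}$. A sufficiently large $C_0$ completes the proof.
\end{proof}

Expanding $Q_{\bu,j}T$ in a rank-one orthonormal basis of $\V_j(\bu)$, with $\delta=\Psi(T)/2$, gives the lower bound below. The upper bound is the converse statement with $j=0$.

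\begin{cor}\label{cor:spectral}
Every unit tensor $T$ satisfies
\[
\big(\Psi(T)/2\big)^{C\log d}\le\|T\|_\sigma^2\le\Psi(T)^{1/2}.
\]
\end{cor}

\section{Approximation by Bounded Mixtures}\label{sec:approx}
We now pass from correlation to approximation. We first use Hamming subspaces as building blocks, and then replace them by rank-one tensors.

\subsection{Polynomially Many Centers Suffice}
\begin{thm}\label{thm:centers}
Let $\|T\|=1$, $r\ge1$, and $0<\epsilon\le1/2$. There are integers $M\le(r/\epsilon)^C$ and $j\le C\log(r/\epsilon)$, centers $\bu_1,\dots,\bu_M$, and tensors $\xi_a\in\V_j(\bu_a)$ with $\sum_a\|\xi_a\|^2\le1$ such that
\[
\Big\|T-\sum\nolimits_a\xi_a\Big\|^2\le\min\{1,\ \bar\tau_r(T)+\epsilon\}.
\]
In particular, this error is attained by a sum of at most $d^{C\log(r/\epsilon)}$ rank-one tensors of norm at most one.
\end{thm}
\begin{proof}
Put $\delta=\epsilon^4/(16r^2)$ and take $j$ from Theorem~\ref{thm:inverse}. For a list of centers, consider the ridge problem
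\begin{equation}\label{eq:ridge}
\min_{\xi_a\in\V_j(\bu_a)}\ \Big\|T-\sum\nolimits_a\xi_a\Big\|^2+\sum\nolimits_a\|\xi_a\|^2 .
\end{equation}
Its value is at most one. At the minimizer, the residual $G=T-\sum_a\xi_a$ satisfies $\xi_a=Q_{\bu_a,j}G$. Hence
\begin{equation}\label{eq:GT}
\ip GT=\|G\|^2+\sum\nolimits_a\|\xi_a\|^2\ge\|G\|^2 .
\end{equation}
Start with the empty list. While $\Psi(G)\ge\delta$, append a center $\bu$ with $\|Q_{\bu,j}G\|^2\ge\delta^{C_0}$, which exists by Theorem~\ref{thm:inverse}. Setting the new variable to $Q_{\bu,j}G/2$ lowers the objective by $\|Q_{\bu,j}G\|^2/2$. The process therefore stops after at most $2\delta^{-C_0}$ steps, and then $\Psi(G)<\delta$.

Let $L_S$ be the tensor given by the rank-$r$ truncated SVD of $T_{(S)}$. Its unfolding along $S$ has trace norm at most $\sqrt r$. By~\eqref{eq:GT},
\[
\|G\|^2\le\|G\|\,\|T-L_S\|+\sqrt r\,\sigma_1(G_{(S)}),
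\]
and so $\|G\|^2\le\|T-L_S\|^2+2\sqrt r\,\sigma_1(G_{(S)})$. Averaging over $S$ gives $\|G\|^2\le\bar\tau_r(T)+2\sqrt r\,\delta^{1/4}=\bar\tau_r(T)+\epsilon$. For the last statement, expand each $\xi_a$ in a rank-one orthonormal basis.
\end{proof}

\subsection{Removing the Order and the Dimensions}
The subspace $\V_j(\bu)$ has large dimension when $d$ is large. For $j=1$ this causes no difficulty.

\begin{lem}\label{lem:one}
Every $x\in\V_1(\bu)$ is a sum of at most $N+2$ rank-one tensors whose norms add up to at most $2\|x\|$.
\end{lem}

We reduce to this case by merging the modes into polynomially many random classes. We must then truncate all classes at once. The usual bound for the higher-order SVD would multiply the error by the number of classes. The next lemma replaces that factor by two.

\begin{lem}\label{lem:hosvd}
Let $U$ be a tensor of order $q$ with $\|U\|\le1$, and let $s\ge1$ be an integer. For $c\in[q]$, let $R_c$ project onto the left singular vectors of $U_{(\{c\})}$ belonging to its $s$ largest nonzero singular values, or to all of them if there are fewer. Then
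\[
\Big\|U-\prod\nolimits_cR_c\,U\Big\|^2\le2\tau_r(U)+\frac{q^2(q+1)^2r^2}s .
\]
\end{lem}

\begin{thm}\label{thm:main}
Let $T$ be a tensor of any order and any dimensions, let $r\ge1$, and let $0<\epsilon\le1/2$. There are $K\le(r/\epsilon)^{C\log(r/\epsilon)}$ complex rank-one tensors $T_k$ with $\|T_k\|\le\|T\|$ such that
\[
\Big\|T-\sum\nolimits_{k=1}^KT_k\Big\|^2\le3\tau_r(T)+\epsilon\|T\|^2 .
\]
\end{thm}
\begin{proof}
Assume $\|T\|=1$ and write $\tau=\tau_r(T)$. It suffices to reach squared error $3\tau+C\epsilon$ and then rescale $\epsilon$. Let $X=\sum_{a=1}^M\xi_a$ be given by Theorem~\ref{thm:centers}. We may assume $M,j\ge1$. Set
\[
q=\Big\lceil\frac{Mj^2}{\epsilon^2}\Big\rceil,\quad\eta=\frac\epsilon{Mq},\quad s=\Big\lceil\frac{q^2(q+1)^2r^2}\epsilon\Big\rceil .
\]
Each of $M$, $q$, $1/\eta$, and $s$ is at most $(r/\epsilon)^C$.

\textit{Step 1: Coloring.} Give each mode an independent uniform color in $[q]$. An empty color class carries the space $\Cc$. Let $v_{a,c}$ be the tensor product of the vectors of $\bu_a$ over class $c$. Let $Q_{a,c}$ project onto the Hamming subspace of radius one around these vectors, within class $c$. Put $\xi_a'=\prod_cQ_{a,c}\,\xi_a$ and $X'=\sum_a\xi_a'$.

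Decompose $\xi_a$ orthogonally according to the set of modes in which it is orthogonal to the corresponding vector of $\bu_a$. Each such set has at most $j$ elements. The tensor $\xi_a'$ keeps exactly the components whose set receives distinct colors. Hence $\E\|\xi_a-\xi_a'\|^2\le j^2\|\xi_a\|^2/(2q)$, and so $\E\|X-X'\|^2\le\epsilon^2/2$. With probability at least $1/2$,
\begin{equation}\label{eq:color}
\|X-X'\|\le\epsilon .
\end{equation}
We fix a coloring with this property.

\textit{Step 2: A well-conditioned subspace in each class.} Let $B_c$ be the spectral projector of $\Sigma_c=\sum_aQ_{a,c}$ for eigenvalues at least $\eta^2$, and let $B=\prod_cB_c$. Every $x$ in the range of $B_c$ equals $\sum_aQ_{a,c}\Sigma_c^+x$, where $\Sigma_c^+$ is the pseudoinverse. By Lemma~\ref{lem:one},
\begin{equation}\label{eq:nuclearclass}
\|x\|_*\le2M\eta^{-2}\|x\| .
\end{equation}
Nuclear norms here and below refer to the original modes. Since $Q_{a,c}\preceq\Sigma_c$, we also have $\|(I-B_c)Q_{a,c}\|\le\eta$. Therefore $\|(I-B)\xi_a'\|\le q\eta$ for each $a$, and~\eqref{eq:color} gives
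\begin{equation}\label{eq:BX}
\|(I-B)X\|\le2\epsilon .
\end{equation}

\textit{Step 3: Truncation.} Regard $BT$ as a tensor of order $q$. Each $B_c$ is a contraction acting within one class, so this tensor has $\tau_r(BT)\le\tau$. Apply Lemma~\ref{lem:hosvd} to it, and enlarge the $c$th subspace by the vectors $B_cv_{a,c}$ for $a\in[M]$. Enlarging the subspaces can only lower the error. We obtain projectors $R_c\preceq B_c$ of rank at most $s+M$ such that $R=\prod_cR_c$ satisfies
\[
\|(B-R)T\|^2\le2\tau+\epsilon .
\]
The projectors $I-B$, $B-R$, and $R$ are mutually orthogonal. Using~\eqref{eq:BX} and $\|T-X\|\le1$, we find
\begin{align}
\|T-RX\|^2&=\|(I-B)T\|^2+\|R(T-X)\|^2\nonumber\\
&\qquad+\|(B-R)T\|^2\nonumber\\
&\le\|T-X\|^2+6\epsilon+2\tau+\epsilon\nonumber\\
&\le3\tau+8\epsilon .\label{eq:three}
\end{align}

\textit{Step 4: Bounding the nuclear norm.} We have $R_cv_{a,c}=B_cv_{a,c}$, so $\|(I-R_c)v_{a,c}\|\le\eta$. The operator
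\[
\widetilde R_{a,c}=R_c+(I-R_c)v_{a,c}v_{a,c}^*
\]
is thus within $\eta$ of $R_c$. It fixes $v_{a,c}$ and agrees with $R_c$ on the orthogonal complement of $v_{a,c}$. Put $X''=\sum_a\prod_c\widetilde R_{a,c}\,\xi_a'$. Since $(1+\eta)^q-1\le2q\eta$, we get $\|X''-RX'\|\le2\epsilon$, and hence
\begin{equation}\label{eq:Xpp}
\|X''-RX\|\le3\epsilon .
\end{equation}
Now write $\xi_a'=\sum_S\xi_{a,S}\otimes\bigotimes_{c\notin S}v_{a,c}$. Here $S$ ranges over subsets of $[q]$ with at most $j$ elements, $\xi_{a,S}$ is orthogonal to $v_{a,c}$ in each class $c\in S$, and $\|\xi_{a,S}\|\le1$. Then
\[
X''=\sum_{a,S}\Big(\prod_{c\in S}R_c\,\xi_{a,S}\Big)\otimes\bigotimes_{c\notin S}v_{a,c}.
\]
There are at most $M(q+1)^j$ summands. Expand each one in orthonormal bases of the ranges of the $R_c$, $c\in S$. This gives at most $(s+M)^j$ terms per summand, with coefficients of modulus at most one. By~\eqref{eq:nuclearclass},
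\[
\|X''\|_*\le K_0\triangleq M\big[2M\eta^{-2}(q+1)(s+M)\big]^j,
\]
and $K_0\le(r/\epsilon)^{C\log(r/\epsilon)}$.

\textit{Step 5: Sampling.} Choose a term of this decomposition with probability proportional to its norm, and divide it by that probability. The result is a random rank-one tensor with mean $X''$ and norm at most $K_0$. The average of $K=\lceil K_0^2/\epsilon^2\rceil$ independent copies has mean squared distance at most $\epsilon^2$ from $X''$. It is thus within $2\epsilon$ of $X''$ with probability at least $3/4$. Each of its $K$ terms has norm at most $K_0/K\le1$. Together with~\eqref{eq:three} and~\eqref{eq:Xpp}, this gives squared error at most $3\tau+C\epsilon$.
\end{proof}

\textit{Remark.} Taking $\epsilon=1/4$ shows that $\|T\|_\sigma\ge(2r)^{-C\log(2r)}\|T\|$ whenever all unfoldings of $T$ have rank at most $r$. This applies to every tensor of rank or border rank at most $r$. The single-mode unfoldings alone give only $r^{-(N-1)/2}\|T\|$.

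\subsection{Consequences for Dictionaries}
Let $\mathcal M_K$ be the set of matrices $\re\sum_{k=1}^K\bigotimes_n\D_n^k$ with $\D_n^k\in\Cc^{m_n\times p_n}$ and $\|\bigotimes_n\D_n^k\|_F\le\sqrt p$ for all $k$. This set is compact and is described by $2K\sum_nm_np_n$ real parameters. Taking real parts does not increase the distance to a real matrix. Theorem~\ref{thm:main} and~\eqref{eq:closure} therefore give the following result.

\begin{cor}\label{cor:dict}
For $r\ge1$ and $0<\epsilon\le1/2$, there is $K\le(r/\epsilon)^{C\log(r/\epsilon)}$ such that every $\D\in\R^{m\times p}$ with $\|\D\|_F^2\le p$ satisfies
\[
\min_{\widehat\D\in\mathcal M_K}\|\D-\widehat\D\|_F^2\le3\tau_r(D^\pi)+\epsilon p .
\]
For $\D\in\overline{\mathcal K}^{N,r}$, the right-hand side equals $\epsilon p$.
\end{cor}

The generative model of~\cite{ghassemi} has coefficient vectors with $\E\,xx^{\mathsf T}$ proportional to the identity. In that model, $\E\|(\D-\widehat\D)x\|^2/\E\|x\|^2=\|\D-\widehat\D\|_F^2/p$. So for an LSR dictionary, $\epsilon$ bounds the relative distortion caused by insisting on bounded terms. The columns of $\widehat\D$ need not have norm exactly one.

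Next, consider the convex set
\[
\mathcal C_r\triangleq\big\{\D\in\R^{m\times p}:\|\D\|_F^2\le p,\ \max_S\|D^\pi_{(S)}\|_{\mathrm{tr}}^2\le rp\big\}.
\]
It contains $\overline{\mathcal K}^{N,r}$. It involves $2^N\le mp$ trace-norm constraints, so it has a semidefinite description of size polynomial in $mp$.

\begin{cor}\label{cor:convex}
For $0<\epsilon\le1/2$, the logarithm of the number of Frobenius balls of radius $\sqrt{\epsilon p}$ needed to cover $\mathcal C_r$ is at most
\[
(r/\epsilon)^{C\log(r/\epsilon)}\,\log(2N)\sum\nolimits_nm_np_n .
\]
\end{cor}
\begin{proof}
If $\sum_i\sigma_i\le\sqrt{rp}$, then $\sum_{i>r'}\sigma_i^2\le\sigma_{r'+1}\sum_i\sigma_i\le rp/r'$. Apply Corollary~\ref{cor:dict} with $r'=\lceil24r/\epsilon\rceil$ in place of $r$ and $\epsilon/8$ in place of $\epsilon$. It shows that $\mathcal C_r$ lies within distance $\sqrt{\epsilon p}/2$ of $\mathcal M_K$, where $K\le(r/\epsilon)^{C\log(r/\epsilon)}$. Each term of a member of $\mathcal M_K$ is $\sqrt p$ times a product of factors in the unit balls of the spaces $\Cc^{d_n}$. Cover these balls at radius $\sqrt\epsilon/(2KN)$ by points of the balls. This covers $\mathcal M_K$ at radius $\sqrt{\epsilon p}/2$ with at most $(6KN/\sqrt\epsilon)^{2Kd}$ points.
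\end{proof}

Suppose instead that the constraints are imposed only on the single-mode unfoldings, which are the ones used by the regularizer of~\cite{ghassemi}. If all $d_n\ge r$, the resulting set contains a Euclidean ball of radius $\sqrt p$ and dimension $r^N$. Its metric entropy at radius $\sqrt p/2$ is then at least $r^N\log2$.

\subsection{Discussion}
The following examples limit how far our results can be improved.

\begin{prop}\label{prop:lower}
(i) Theorem~\ref{thm:main} fails if $3$ is replaced by a constant below $2$, even with unbounded terms and with any bound on $K$ that depends only on $r$ and $\epsilon$. (ii) For $\epsilon=1/4$, it requires $K\ge r^{\Omega(\log\log r)}$. (iii) With real rank-one terms and $\epsilon=1/4$, it requires $K\ge2^{(N-3)/2}$ for a real tensor that has $\tau_2=0$ and real rank at most $N+1$. (iv) The factor $\log d$ in Corollary~\ref{cor:spectral} is optimal up to a constant.
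\end{prop}
\begin{proof}
(i) Give each mode the orthonormal basis $e_0,\dots,e_{d_0}$. For $n<n'$, let $\Omega_{nn'}$ equal $d_0^{-1/2}\sum_{i=1}^{d_0}e_i\otimes e_i$ in modes $n,n'$ and $e_0$ in every other mode. These tensors are orthonormal; let $T$ be their normalized sum. In any unfolding, the pairs that lie on one side contribute a matrix of rank at most two. At most $N^2/4$ pairs are split, so $\tau_2(T)\le N/(2N-2)$. The mode-$n$ unfolding of $\Omega_{nn'}$ has operator norm $d_0^{-1/2}$. Hence $|\ip{\Omega_{nn'}}X|\le\sqrt{K/d_0}\,\|X\|$ for every $X$ of rank at most $K$. As $d_0\to\infty$, the best squared error with $K$ terms tends to one. Taking $N$ large and $\epsilon$ small proves the claim.

For (ii) and (iii), note that $\|T\|=1$ and $\|T-\sum_kT_k\|\le1/2$ imply $\sum_k|\ip{T_k}T|\ge1/2$.

(ii) Let $T\in(\Cc^N)^{\otimes N}$ be the normalized determinant tensor. Its unfolding along $S$ has rank $\binom N{|S|}\le r\triangleq2^N$. Hadamard's inequality gives $\|T\|_\sigma=1/\sqrt{N!}$, so $K\ge\sqrt{N!}/2$.

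(iii) Let $T=2^{-(N-1)/2}\re\,(e_1+\mathrm ie_2)^{\otimes N}$. It has norm one and complex rank two. Interpolating $(e_1+te_2)^{\otimes N}$ at $N+1$ real values of $t$ bounds its real rank. Its inner product with any real rank-one tensor of norm at most one is at most $2^{-(N-1)/2}$ in modulus.

(iv) Let $T$ be the tensor product of $k$ normalized $d_0\times d_0$ identity matrices, with $N=2k\le d_0$. A random bipartition splits none of the $k$ pairs with probability $2^{-k}$, so $\Psi(T)\ge2^{-k}$. On the other hand, $\|T\|_\sigma^2=d_0^{-k}\le d^{-k/2}$.
\end{proof}

Part (iii) has a practical meaning. For a real tensor of real rank $r$, bounded real terms can be exponentially many in $r$, while quasi-polynomially many bounded complex terms always suffice. A complex term takes only twice the storage of a real one.

The factor $3$ matters only when the low-rank approximations of different unfoldings are inconsistent with each other. If $T$ is within distance $\gamma$ of a single tensor $T^0$ with $\tau_r(T^0)=0$, then applying Theorem~\ref{thm:main} to $T^0$ gives error at most $\gamma+\sqrt\epsilon\,\|T^0\|$.

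\section{Computational Algorithms}\label{sec:alg}
The proofs above are constructive. Algorithm~\ref{alg:center} draws the random center by rejection sampling, and Algorithm~\ref{alg:main} computes the mixture. We count operations in the real-number model, with exact eigendecompositions at polynomial cost and with access to uniform and Gaussian random numbers.

\begin{algorithm}[t]
\caption{Random Center}\label{alg:center}
\begin{algorithmic}[1]
\REQUIRE A unit tensor $T$
\STATE Assign each mode to $A_1$, $A_2$, or neither, uniformly
\FOR{$i=1,2$}
\REPEAT
\STATE Draw uniform unit vectors $x=(x_n)_{n\in A_i}$
\STATE Accept $x$ with probability $\|T_x\|^4$
\UNTIL{$x$ is accepted}
\STATE $\psi_i\leftarrow T_x/\|T_x\|$
\ENDFOR
\RETURN $\bu(\psi_1)$ outside $A_1$ and $\bu(\psi_2)$ on $A_1$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Bounded Separable Approximation}\label{alg:main}
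\begin{algorithmic}[1]
\REQUIRE A unit tensor $T$, $r$, $\epsilon$
\STATE $\epsilon\leftarrow\epsilon/C$, $\delta\leftarrow\epsilon^4/(16r^2)$, $j\leftarrow\lceil C_0\log(1/\delta)\rceil$, $G\leftarrow T$
\WHILE{$\Psi(G)\ge\delta$}
\STATE Draw random centers $\bu$ of $G$ until $\|Q_{\bu,j}G\|^2\ge\delta^{C_0}$
\STATE Append $\bu$ to the list, solve~\eqref{eq:ridge}, and update $G$
\ENDWHILE
\STATE Draw colorings until~\eqref{eq:color} holds
\STATE Compute $B_c$, $R_c$, and the rank-one decomposition of $X''$
\STATE Sample $K$ terms; repeat until their sum is within $2\epsilon$ of $X''$
\RETURN The $K$ terms
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:time}
Algorithm~\ref{alg:main} returns an approximation as in Theorem~\ref{thm:main}. Its expected running time is polynomial in $\prod_nd_n$ and $(r/\epsilon)^{\log(r/\epsilon)}$. Lines 1--5 compute an approximation as in Theorem~\ref{thm:centers} in expected time polynomial in $\prod_nd_n$ and $r/\epsilon$.
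\end{prop}
\begin{proof}
Correctness follows from the proofs of the two theorems. Put $\nu=\prod_nd_n\ge2^N$. A trial in Algorithm~\ref{alg:center} is accepted with probability $\E\|T_x\|^4\ge(\E\|T_x\|^2)^2\ge\nu^{-2}$. Computing $\Psi(G)$ involves $2^N$ unfoldings. By Theorem~\ref{thm:inverse}, line 3 needs at most $\delta^{-C_0}$ draws on average, and the loop runs at most $2\delta^{-C_0}$ times. Problem~\eqref{eq:ridge} reduces to the linear system $(I+\sum_aQ_{\bu_a,j})G=T$ of size $\nu$. Lines 6 and 8 succeed with probability at least $1/2$ per attempt. By Lemma~\ref{lem:one}, the decomposition in line 7 has at most $M[(q+1)(s+M)M(N+2)]^j$ terms. This is within the stated bound because $(N+2)^j\le j!\,e^{N+2}$.
\end{proof}

\section{Conclusion}\label{sec:conc}
We showed that a tensor is close to a short sum of bounded separable terms as soon as its unfoldings are close to low rank, with no dependence on its order or dimensions. For mixtures of separable dictionaries, this bounds the cost of requiring bounded terms, gives a computable measure of model fit, and yields a convex relaxation with nearly linear metric entropy. The main tool was a polynomial inverse theorem for the average purity.

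Three questions remain open. For fixed accuracy, the optimal number of bounded terms lies between $r^{\Omega(\log\log r)}$ and $r^{O(\log r)}$. The optimal error factor lies between $2$ and $3$. Finally, our algorithms read the whole tensor, and it would be useful to compute comparable approximations directly from training samples.

\appendices
\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
The tensor $\phi\otimes\phi$ is a sum of tensors that equal $u_n\otimes u_n$ in all but at most $2R$ modes. Each of these is fixed by all but at most $2R$ of the $P_n$, and hence by $J$.

For the second claim, let $P_n'$ project onto $u_n\otimes u_n'$, and put $\Delta_n=1-|\ip{u_n}{u_n'}|^2$. Then $\|P_nP_n'\|=\sqrt{1-\Delta_n/2}\le1-\Delta_n/4$, so
\[
\Big\|\frac{I+P_n}2\cdot\frac{I+P_n'}2\Big\|\le\frac{3+\|P_nP_n'\|}4\le e^{-\Delta_n/16}.
\]
Let $\Lambda=\prod_n(I+P_n)/2$ and $\Lambda'=\prod_n(I+P_n')/2$. Both are tensor products over the modes, so $\|\Lambda\Lambda'\|\le e^{-\Delta(\bu,\bu')/16}$. By the definition of $J$, we have $\|J\Lambda^{-1}\|\le2^{2R}$. As in the first claim, $\phi\otimes\phi'$ lies in the spectral subspace of $\sum_n(I-P_n')$ for eigenvalues at most $2R$. Thus $\|\Lambda'^{-1}(\phi\otimes\phi')\|\le2^{2R}$. Multiplying the three bounds proves the claim.
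\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $\Theta=\omega+\kappa^2\rho$ and $\Gamma=\omega^{1/2}\Theta^{-1/2}$, with the inverse taken on the range of $\Theta$. Since $\omega\preceq\Theta$, we have $\Gamma^*\Gamma\preceq I$ and $\Gamma\Theta^{1/2}=\omega^{1/2}$. Hence $\kappa^2\Gamma\rho\Gamma^*\preceq\Gamma\Theta\Gamma^*=\omega$. Moreover,
\begin{align*}
\E\|(I-\Gamma)\phi\|^2&\le\tr\big((I-\Gamma)\Theta(I-\Gamma)^*\big)\\
&=\tr\Theta+\tr\omega-2\tr(\omega^{1/2}\Theta^{1/2}).
\end{align*}
Because $\Theta^{1/2}\succeq\omega^{1/2}$, this is at most $\tr\Theta-\tr\omega=\kappa^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Write $x=\beta\bigotimes_nu_n+\gamma w$ with $|\beta|^2+|\gamma|^2=\|x\|^2$, where $w=\sum_ny_n\otimes\bigotimes_{n'\ne n}u_{n'}$, $y_n\perp u_n$, and $\sum_n\|y_n\|^2\le1$. If $z$ is a uniformly random $(N+1)$th root of unity, then
\[
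w=\E\,z^{-1}\bigotimes\nolimits_n(u_n+zy_n).
\]
Each tensor in this average has norm $\prod_n(1+\|y_n\|^2)^{1/2}\le\sqrt e$. The norms of all terms therefore add up to at most $|\beta|+\sqrt e\,|\gamma|\le\sqrt{1+e}\,\|x\|\le2\|x\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hosvd}]
For each $S\subseteq[q]$, write $U=L_S+E_S$, where $L_S$ has rank at most $r$ along $S$ and $\|E_S\|^2\le\tau_r(U)$. Put $R_c^\perp=I-R_c$. Let $\Lambda_i$ project onto the eigenspace of $\sum_cR_c^\perp$ with eigenvalue $i$. Splitting this eigenvalue between $S$ and $S^c$ writes $\Lambda_i$ as a sum of at most $q+1$ products of an operator on $S$ and an operator on $S^c$. So $\Lambda_iL_S$ has rank at most $r'=(q+1)r$ along $S$.

Fix $i\ge1$, a mode $c$, and a set $S$ with $c\notin S$. Put $S'=S\cup\{c\}$ and $x=R_c^\perp\Lambda_iU$. There is a projector $J_1$ of rank at most $r'$ on the modes in $S$ that fixes $\Lambda_iL_S$. Likewise, there is a projector $J_2$ of rank at most $r'$ on the modes outside $S'$ that fixes $\Lambda_iL_{S'}$. The projectors $J_1$, $J_2$, and $R_c^\perp$ act on disjoint sets of modes. Hence
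\begin{align*}
\|x\|^2&\le\|J_1J_2x\|^2+\|(I-J_1)x\|^2+\|(I-J_2)x\|^2\\
&\le\|J_1J_2x\|^2+\|R_c^\perp\Lambda_iE_S\|^2+\|R_c^\perp\Lambda_iE_{S'}\|^2 .
\end{align*}
The mode-$c$ unfolding of $J_1J_2x$ has rank at most $r'^2$. This tensor is obtained from $R_c^\perp U$ by contractions acting on the other modes, so that unfolding has squared operator norm at most $\sigma_{s+1}(U_{(\{c\})})^2\le1/s$. Thus $\|J_1J_2x\|^2\le r'^2/s$. Averaging over the sets $S$ that omit $c$ gives
\[
\|R_c^\perp\Lambda_iU\|^2\le r'^2/s+2\,\E_S\|R_c^\perp\Lambda_iE_S\|^2,
\]
where $S$ is now a uniform subset of $[q]$. Sum over $c$, use $\sum_cR_c^\perp\Lambda_i=i\Lambda_i$, and divide by $i$. We obtain
\[
\|\Lambda_iU\|^2\le qr'^2/s+2\,\E_S\|\Lambda_iE_S\|^2 .
\]
Since $\Lambda_0=\prod_cR_c$, summing over $1\le i\le q$ proves the lemma.
\end{proof}

\end{document}
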